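# ProtoNN on Many Gaussians: The Separation Threshold of the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

ProtoNN learns a small prototype classifier by minimizing a squared loss under sparsity constraints. Its original analysis covers two well-separated Gaussians. We ask how far such a guarantee can extend to $L=\lfloor d^\theta\rfloor$ equally likely Gaussian classes with identity covariance in $\mathbb R^d$, where $\theta>1$ is fixed and $d$ is large. We study the population objective with the Gaussian kernel and a sparsity budget on the label matrix, leaving the projection and prototypes unrestricted.

The worst-case separation required is $d^{1/4}\sqrt{\ln L}$, up to constant factors. At a large multiple of this distance, a budget of $L$ entries makes every near-minimizer accurate. At a small multiple, depending on $\theta$ and $\varepsilon$, we construct a mixture on which every near-minimizer has error at least $1-\varepsilon$, for every budget from $L$ to $L(L/d)^{1-\varepsilon}$. On the same mixture, a ProtoNN model with $L$ label entries and $O(L\log L)$ nonzero parameters is Bayes optimal and has vanishing error. The exponent is tight for this mixture up to $\varepsilon$, since $L^2/d$ entries suffice for small squared loss.

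## 1. Introduction

A classifier for an embedded device has to fit in a fixed amount of memory. ProtoNN (Gupta et al., 2017) meets this requirement during training. It learns a projection, a set of prototypes and their label vectors by minimizing a squared loss subject to bounds on the number of nonzero parameters. The hope is that if an accurate model fits in the budget, then minimizing the loss will produce one.

Gupta et al. support this hope for two Gaussian classes, with the projection and labels fixed. However, the method is also meant for problems with many classes. Their *aloi* experiment has more classes than features, and uses a dense projection, dense prototypes and a sparse label matrix. The natural test case for that regime is a mixture of $L$ spherical Gaussians. ProtoNN represents its Bayes classifier exactly with one prototype per class, and this classifier is accurate once the means are a large multiple of $\sqrt{\ln L}$ apart.

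We show that for $L=\lfloor d^\theta\rfloor$ with $\theta>1$, the population objective needs the much larger separation
$$\Delta^*=d^{1/4}\sqrt{\ln L}$$
in the worst case. Sufficiently far below $\Delta^*$, by a constant factor, a label matrix with nearly $L^2/d$ entries may be needed to improve noticeably on the zero model. Moreover, when only the label matrix is budgeted, all near-minimizers at smaller budgets can misclassify almost every point. So neither more data nor a better optimizer of this objective removes the problem.

The threshold has a simple source. All ProtoNN scores share a factor $e^{-x^TAx}$, which we call the *envelope*. Take $A=\lambda I$. A kernel centered on a class is nearly constant over that class only if $\lambda\lesssim d^{-1/2}$. It suppresses polynomially many neighbors at distance $\Delta$ only if $\lambda\Delta^2\gtrsim\ln L$. The difficulty is to rule out all other models, which may use an anisotropic projection and cancellations among many prototypes with huge signed labels. Our proof has three ingredients:

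a) *A rank bound*: one inequality measures both the cost of cancelling a narrow envelope and the cost of isolating a class under a wide one. It needs no bound on the parameters.

b) *Crowded classes*: we place lattice codes in many orthogonal blocks of coordinates. An affordable envelope is wide on most blocks.

c) *An exchange argument*: a small fraction of the classes have intermediate difficulty. They reward each label entry more than the hard classes do, so a near-minimizer leaves most hard classes with no entries at all.

## 2. Related Works

**ProtoNN and Gaussian mixtures.** The closest work is Gupta et al. (2017), who analyze gradient descent on two prototypes with everything else fixed. Separation $d^{1/4}$, up to logarithms, is a familiar sufficient condition for distance-based clustering (Dasgupta & Schulman, 2000; Arora & Kannan, 2001). Vempala & Wang (2004) replace $d$ by $\min(d,L)$ using a projection. Zhang et al. (2026) show that gradient EM can fail in subexponential time at separation $d^{1/2-\varepsilon}$. These results concern particular unsupervised algorithms. Our bound concerns the global optimum of a supervised objective, with the projection learned.

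**Surrogate losses.** Least squares regression on class indicators can mask a class that lies between other classes (Hastie et al., 2009, Section 4.2). More generally, a consistent loss can fail on a restricted model class that contains a perfect classifier (Long & Servedio, 2013). Our example is a form of masking that survives learned metrics and learned nonlinear features. We determine the separation at which it disappears and the model size needed to overcome it.

**Sums of exponentials.** Jalali et al. (2019) show that shallow networks approximating a Gaussian need either exponentially many units or exponentially large coefficients. Rank arguments avoid assumptions on coefficients. They have been used for the related problem of approximating quantum states by sums of coherent or Gaussian states (Cottier & Chabaud, 2026; Wei et al., 2026). Our Lemma 3 combines an argument of this type with Mehler's formula and the classical trace-rank inequality (see Alon, 2009). It can also be read as a multivariate, noisy relative of leverage score bounds for sparse exponential sums (Erdélyi et al., 2020). Our codes come from the standard random lattice construction modulo a prime (Loeliger, 1997).

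We know of no earlier lower bound on the separation or model size required by the ProtoNN objective.

## 3. Problem Formulation

The label $y$ is uniform on $\{1,\dots,L\}$ and $x=\mu_y+g$, where $g\sim\mathcal N(0,I_d)$. The mixture is *$\Delta$-separated* if $\|\mu_c-\mu_{c'}\|\ge\Delta$ for all $c\ne c'$.

A ProtoNN model has a projection $W$, prototypes $B=[b_1,\dots,b_m]$ and a label matrix $Z=[z_1,\dots,z_m]\in\mathbb R^{L\times m}$. Its score vector is
$$f(x)=\sum_{j=1}^m z_j\exp\{-\gamma^2\|Wx-b_j\|^2\}.$$
It predicts the class of largest score, with ties going to the smallest index. We write $\mathrm{err}(f)$ for its probability of error. Its *size* is $\|W\|_0+\|B\|_0+\|Z\|_0$.

**Training Objective:** The population version of the loss used by Gupta et al. is
$$\mathcal R(f)=\mathbb E\|e_y-f(x)\|^2.$$
The zero model has risk 1. Let $\mathcal F_s$ be the set of models with $\|Z\|_0\le s$, all other parameters being free. This is the function class of their program with $m=s$, projection dimension $d$, and dense $W$ and $B$.

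A model $f\in\mathcal F_s$ is *$\tau$-optimal* if $\mathcal R(f)\le\inf_{\mathcal F_s}\mathcal R+\tau$. The class $\mathcal F_s$ is invariant under invertible affine changes of the features, so standardizing the data does not affect our results.

## 4. Construction

We now describe the hard mixture. Fix $\theta>1$ and $\varepsilon\in(0,1)$. All asymptotic statements refer to $d\to\infty$, and implied constants depend only on $\theta$ and $\varepsilon$.

**Parameters:** Define the constants
$$J=\lceil 20/\varepsilon\rceil,\qquad \alpha=\frac{\varepsilon}{4J},\qquad q=4000^{3J},\qquad K=\max\{10/\alpha,\,32\theta\},$$
and define $\eta>0$ by
$$2Jq^2K^2\eta^2=\frac{\theta-1}{4\theta J}.$$
Set
$$L=\lfloor d^\theta\rfloor,\quad N=\frac Ld,\quad \Delta=\eta\Delta^*,\quad t=\Big\lfloor\frac{\ln N}{J\ln q}\Big\rfloor,\quad P=q^t,\quad \sigma=\frac{\Delta}{\sqrt t}.$$
Then $t=\Theta(\log d)$, $\sigma=\Theta(d^{1/4})$ and $q^{-J}N\le P^J\le N$.

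**Codes:** We need separated sets in which most points have many symmetrically placed neighbors.

**Lemma 1.** *For all large $u$ there is a set $\mathcal C\subseteq\{0,\dots,q-1\}^u$ with pairwise distances at least $\sqrt u$, in which all but a $2^{-u}$ fraction of the points are interior. Here $a\in\mathcal C$ is called interior if, for every $u\times u$ matrix $M\succeq0$, there is a finite set $S\subset\mathbb Z^u$ with*
$$|S|\ge\tfrac12(q/4000)^u,\qquad a+(S-S)\subseteq\mathcal C,\qquad v^TMv\le\tfrac12q^2\operatorname{tr}M\quad\text{for all }v\in S-S.$$

For $1\le j\le J$, let $\mathcal C_j$ be such a set with $u=jt$. Note that $|\mathcal C_j|\le P^j\le N$.

**Groups:** Reserve two *address* coordinates. From the others, form $n=\lfloor(d-2)/(Jt)\rfloor$ disjoint *blocks* of $Jt$ coordinates.

A *group of level $j\ge1$* belongs to one block and has one class for each $a\in\mathcal C_j$. The mean of this class equals $\sigma a$ on the first $jt$ coordinates of the block. Its other non-address coordinates are zero. A group of level 0 is a single class whose non-address coordinates are all zero.

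Let $\alpha_j=\alpha$ for $0\le j<J$ and $\alpha_J=1-J\alpha$. For each $j\ge1$, put $\lfloor\alpha_jL/(n|\mathcal C_j|)\rfloor$ groups of level $j$ in every block. Add groups of level 0 until there are $L$ classes. Finally, number the groups $1,2,\dots$, and give every class in group $k$ the address $L^3(k,k^2)$.

For large $d$, this mixture is $\Delta$-separated. Since $nN=o(L)$, level $j$ contains $(\alpha_j+o(1))L$ classes.

## 5. Analysis

We begin with an elementary upper bound, which fixes the scale.

**Theorem 1.** *Let $d\ge8$ and $s\ge L\ge2$. On any $\Delta$-separated mixture, every $\tau$-optimal $f\in\mathcal F_s$ satisfies*
$$\mathrm{err}(f)\le2\mathcal R(f)\le16(\Delta^*/\Delta)^4+2/L+2\tau.$$

Our main result shows that the separation in Theorem 1 cannot be improved by more than a constant factor when $L=\lfloor d^\theta\rfloor$.

**Theorem 2.** *For every $\theta>1$ and $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all large $d$. Let $L=\lfloor d^\theta\rfloor$, $N=L/d$ and $\Delta=\eta\Delta^*$. There is a $\Delta$-separated mixture with these properties.*

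*a) A ProtoNN model with $\|Z\|_0=L$ and size $O(L\log L)$ is Bayes optimal. Its error is at most $Le^{-\Delta^2/8}=o(1)$.*

*b) Every model with $\|Z\|_0\le LN^{1-\varepsilon}$ has $\mathcal R\ge1-\varepsilon$. Some model with $\|Z\|_0\le LN$ has $\mathcal R\le\varepsilon$.*

*c) For every budget $L\le s\le LN^{1-\varepsilon}$, every $(1/N)$-optimal $f\in\mathcal F_s$ has $\mathrm{err}(f)\ge1-\varepsilon$.*

All proofs are in Appendix 6. Since $LN=\Theta(L^{2-1/\theta})$, the gap between parts a) and b) is nearly quadratic for large $\theta$. The lower bound in b) persists under any further constraints on $W$, $B$ and $m$.

Part c) does not follow from b), because very small scores can have risk close to 1 and still be correctly ordered. We prove that a near-minimizer assigns the identically zero score to most classes.

The obstruction comes from the loss. The following standard calibration argument makes this precise.

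**Proposition 3.** *Consider any mixture as in Section 3 and any $s\ge L$. Replace $\mathcal R$ by the population cross-entropy of $\mathrm{softmax}(f)$. Then every $\tau$-optimal $f\in\mathcal F_s$ has error within $\sqrt{2\tau}$ of the Bayes error.*

**Remark 1.** *Theorem 2 is a worst-case asymptotic statement, and its constants are far too large to predict behavior on benchmarks. It bounds the number of stored label entries, and hence the model size. We do not know whether the number of prototypes must also be superlinear in $L$. Part c) is proved for a budget on $Z$ alone.*

## 6. Appendix: Proofs

### 6.1. Envelopes and gains

An *$r$-term sum* is a function $h(x)=\sum_{k=1}^r\beta_ke^{w_k^Tx}$ with real parameters. A *relaxed model* consists of a matrix $A\succeq0$ and scores $f_c(x)=e^{-x^TAx}h_c(x)$, where $h_c$ is an $r_c$-term sum. Its *cost* is $\sum_cr_c$. Translating the origin preserves this form, with the same $A$ and $r_c$.

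**Lemma 2.** *Every $f\in\mathcal F_s$ is a relaxed model in which $r_c$ is the number of nonzero entries in row $c$ of $Z$. Every relaxed model of cost at most $s$ has risk at least $\inf_{\mathcal F_s}\mathcal R$.*

*Proof.* For the first claim, expand the square and take $A=\gamma^2W^TW$.

For the second, suppose first that $A\succ0$. Take $\gamma=1$ and $W=A^{1/2}$. Each term $e^{-x^TAx+w^Tx}$ is a multiple of the kernel at the prototype $W^{-1}w/2$, so the model lies in $\mathcal F_s$. For singular $A$, apply this to $A+\delta I$ and let $\delta\downarrow0$, using dominated convergence. ∎

For a scalar function $\varphi$, define
$$U_c(\varphi)=\mathbb E\varphi(\mu_c+g),\qquad V(\varphi)=\sum_{c'}\mathbb E\varphi(\mu_{c'}+g)^2,\qquad G_c(\varphi)=2U_c(\varphi)-V(\varphi).$$
We call $G_c$ the *gain* on class $c$. Expanding the risk gives
$$\mathcal R(f)=1-\frac1L\sum_cG_c(f_c).\tag{1}$$
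The zero function has gain 0. Otherwise $G_c\le U_c^2/V\le1$, and a suitable scalar multiple of $\varphi$ has gain exactly $U_c^2/V$.

Given $A$ with eigenvalues $\lambda_i$, put
$$\Sigma=(I+4A)^{-1},\qquad \tilde A=A\Sigma,\qquad \nu=\sqrt{\det\Sigma},$$
$$\rho_i=\frac{\sqrt{1+4\lambda_i}-1}{\sqrt{1+4\lambda_i}+1},\qquad \kappa=\prod_i(1-\rho_i^2).$$
Then $\Sigma=I-4\tilde A$. Writing $\tilde\lambda_i\in[0,1/4)$ for the eigenvalues of $\tilde A$, we have
$$\tilde\lambda_i=\frac{\rho_i}{(1+\rho_i)^2},\qquad \frac{\sqrt{1+4\lambda_i}}{1+2\lambda_i}=\frac{1-\rho_i^2}{1+\rho_i^2}\ge(1-\rho_i^2)^2.\tag{2}$$
Completing the square shows that, for $v\in\mathbb R^d$,
$$\mathbb E\big[e^{-2(v+g)^TA(v+g)}F(v+g)\big]=\nu\,e^{-2v^T\tilde Av}\;\mathbb EF(\Sigma v+\Sigma^{1/2}g).\tag{3}$$

### 6.2. Proofs of Theorem 1 and Proposition 3

*Proof of Theorem 1.* On a misclassified point, $f_c\ge f_y$ for some $c\ne y$, so $(1-f_y)^2+f_c^2\ge1/2$. Hence $\mathrm{err}\le2\mathcal R$.

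Let $\lambda=2\ln L/\Delta^2$, so that $2d\lambda^2=8(\Delta^*/\Delta)^4$. It suffices to find a model in $\mathcal F_L$ with risk at most $2d\lambda^2+1/L$. If $\lambda>1/4$, the zero model works because $d\ge8$.

Otherwise $\lambda/(1+4\lambda)\ge\lambda/2$. For $\varphi=e^{-\lambda\|x-\mu_c\|^2}$, we have $U_c=(1+2\lambda)^{-d/2}$, and (3) gives
$$\frac{U_c^2}{V}\ge\frac{\big((1+4\lambda)/(1+2\lambda)^2\big)^{d/2}}{1+Le^{-\lambda\Delta^2}}\ge\frac{(1-4\lambda^2)^{d/2}}{1+1/L}\ge1-2d\lambda^2-\frac1L.$$
Rescale each such function optimally and apply (1). ∎

*Proof of Proposition 3.* Take $f_c=(2\lambda)^{-1}e^{-\lambda\|x-\mu_c\|^2}$. As $\lambda\downarrow0$, the shifted score $f_c-(2\lambda)^{-1}$ tends to $-\|x-\mu_c\|^2/2$, and its absolute value is at most $\|x-\mu_c\|^2/2$. The softmax of the limiting scores is the true posterior. By dominated convergence, the infimum of the cross-entropy is therefore the conditional entropy of $y$ given $x$.

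So for a $\tau$-optimal model, the expected KL divergence from the posterior to the softmax is at most $\tau$. The excess error is at most their expected $\ell_1$ distance, which is at most $\sqrt{2\tau}$ by the inequalities of Pinsker and Jensen. ∎

### 6.3. The rank bound

For a discrete random variable $X$, let $\mathrm{mass}_r(X)=\max_{|E|\le r}\Pr[X\in E]$. Let $\xi=(\xi_1,\dots,\xi_d)$ have independent coordinates with
$$\Pr[\xi_i=k]=(1-\rho_i^2)\rho_i^{2k},\qquad k=0,1,\dots$$
Its largest atom has probability $\kappa$.

**Lemma 3.** *Let $\varphi=e^{-x^TAx}h$, where $h$ is an $r$-term sum. Let $S\subset\mathbb R^d$ be finite and nonempty. Suppose that for every $v\in S-S$, the point $\mu_c+v$ is a class mean and $v^T\tilde Av\le\omega$. Let $X$ be uniform on $S$ and independent of $\xi$. Then*
$$G_c(\varphi)\le e^{2\omega}\,\mathrm{mass}_r\big((X,\xi)\big)\le\frac{e^{2\omega}\kappa\,r}{|S|}.$$

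*Proof.* Assume $\varphi\ne0$, and translate so that $\mu_c=0$. Norms and inner products of operators below are Hilbert–Schmidt.

On $L^2(\mathcal N(0,I))$, consider the operator with kernel
$$M(u,u')=\sqrt\nu\,\exp\{\tfrac12(u+u')^T\tilde A(u+u')\}.$$
Its squared norm is $\nu\,\mathbb Ee^{2g^T\tilde Ag}=1$. In an eigenbasis of $A$, it is a tensor product of one-dimensional operators. Transfer factor $i$ to Lebesgue measure by multiplying by the square roots of the two Gaussian densities. By (2), its kernel becomes proportional to
$$\exp\Big\{\frac{4\rho_iuu'-(1+\rho_i^2)(u^2+u'^2)}{4(1+\rho_i)^2}\Big\}.$$
Mehler's formula states that the orthonormal Hermite functions $\psi_k$ satisfy, for $0\le\rho<1$,
$$\sum_{k\ge0}\rho^k\psi_k(u)\psi_k(u')=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Big\{\frac{4\rho uu'-(1+\rho^2)(u^2+u'^2)}{2(1-\rho^2)}\Big\}.$$
The two kernels agree up to a dilation and a constant. Thus factor $i$ has singular values proportional to $\rho_i^k$, and the squared singular values of $M$ are the probabilities of the atoms of $\xi$.

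Now work on $S\times\mathbb R^d$, with counting measure times Gaussian measure. The squared singular values of $M'=|S|^{-1/2}I\otimes M$ are the probabilities of the atoms of $(X,\xi)$. Define an operator $T$ by the kernel
$$T\big((a,u),(a',u')\big)=h\Big(\Sigma(a-a')+\Sigma^{1/2}\,\frac{u+u'}{\sqrt2}\Big).$$
Each exponential in $h$ is a product of a function of $(a,u)$ and a function of $(a',u')$. Hence $T$ has rank at most $r$.

Each $v\in S-S$ has at most $|S|$ representations as $a-a'$. So (3) with $F=h^2$ gives
$$\|T\|^2\le\frac{|S|}\nu\,e^{2\omega}\,V(\varphi).$$
Next, (3) with $v=0$ and $F=e^{x^TAx}h$ gives $U_c(\varphi)=\nu\,\mathbb E[e^{g^T\tilde Ag}h(\Sigma^{1/2}g)]$. Therefore
$$\langle T,M'\rangle^2=\frac{|S|}\nu\,U_c(\varphi)^2.$$

Let $\Pi$ be the orthogonal projection onto the range of $T$. By Ky Fan's principle, $\|\Pi M'\|^2$ is at most the sum of the $r$ largest squared singular values of $M'$. Thus
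$$\langle T,M'\rangle^2=\langle T,\Pi M'\rangle^2\le\|T\|^2\,\mathrm{mass}_r\big((X,\xi)\big).$$
The last three displays bound $U_c^2/V$, and hence $G_c$, as claimed. The second inequality of the lemma holds because every atom of $(X,\xi)$ has probability at most $\kappa/|S|$. ∎

The first consequence is that polynomially many terms cannot cancel a narrow envelope.

**Lemma 4.** *Take the parameters of Section 4, with $d$ large. If $\operatorname{tr}\tilde A>K\sqrt d$ and $r_c\le L^2$, then $G_c(f_c)\le1/K$.*

*Proof.* By Lemma 3 with $S=\{0\}$, it suffices to bound $\mathrm{mass}_r(\xi)$ for $r=L^2$.

Let $p_i=\min\{\tilde\lambda_i^2,d^{-1/4}\}$ and $\bar p=\sum_ip_i$. We claim that $\bar p\ge K^2/4$. If at least $\sqrt d$ indices have $\tilde\lambda_i^2>d^{-1/4}$, then $\bar p\ge d^{1/4}$, which is enough. Otherwise these indices contribute at most $\sqrt d/4$ to the trace. The remaining eigenvalues then sum to at least $K\sqrt d/2$, and Cauchy–Schwarz gives the claim.

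The variable $\xi_i$ is odd with probability $\rho_i^2/(1+\rho_i^2)$, which lies in $[p_i,1/2)$ by (2). So $\xi\bmod2$ has the law of $\chi\oplus\chi'$, where $\chi$ has independent Bernoulli$(p_i)$ coordinates and $\chi'$ is independent of $\chi$. Reducing modulo 2 and conditioning on $\chi'$ gives $\mathrm{mass}_r(\xi)\le\mathrm{mass}_r(\chi)$.

By Chebyshev's inequality, $\chi$ has fewer than $\bar p/2$ ones with probability at most $4/\bar p$. Every other string has probability at most $d^{-\bar p/8}$. Since $K\ge32\theta$, for large $d$ we get
$$\mathrm{mass}_r(\chi)\le\frac{16}{K^2}+d^{\,2\theta-K^2/32}\le\frac1K.\qquad∎$$

### 6.4. Crowded classes are expensive

*Proof of Lemma 1.* The number of $v\in\mathbb Z^u$ with $\|v\|^2<u$ is at most
$$e^{u/2}\Big(\sum_{k\in\mathbb Z}e^{-k^2/2}\Big)^u\le4.2^u.$$
Choose a prime $p\in(5^u/2,5^u]$. For large $u$, each nonzero such $v$ is nonzero modulo $p$. By a union bound over a random $w\in\mathbb F_p^u$, some $w$ has $w^Tv\not\equiv0$ for all of them.

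Color each $a\in\mathbb Z^u$ by $w^Ta\bmod p$. Let $\mathcal C$ be a largest color class within $\{0,\dots,q-1\}^u$. Its pairwise distances are at least $\sqrt u$, and $|\mathcal C|\ge(q/5)^u$.

For $a$ in this cube, let $n_i=1+\min\{a_i,q-1-a_i\}$. When $a$ is uniform on the cube, the $n_i$ are independent and uniform on $\{1,\dots,q/2\}$, so $\mathbb En_i^{-1/2}\le\sqrt{8/q}$. By Markov's inequality, $\prod_in_i<(q/800)^u$ has probability at most $10^{-u}$. This excludes at most $(q/10)^u\le2^{-u}|\mathcal C|$ points. We show that every remaining $a\in\mathcal C$ is interior.

Let $b$ be uniform on $\prod_i\{0,\dots,n_i-1\}$. Its coordinates are independent, with variances at most $q^2/16$. So at least half of its values satisfy
$$(b-\mathbb Eb)^TM(b-\mathbb Eb)\le q^2\operatorname{tr}M/8.$$
Let $S$ be a largest color class among those values. Then $|S|\ge\frac12(q/4000)^u$. For $v\in S-S$, the triangle inequality gives $v^TMv\le q^2\operatorname{tr}M/2$. Also $|v_i|\le n_i-1$ and $w^Tv\equiv0$, so $a+v\in\mathcal C$. ∎

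From now on we work with the mixture of Section 4, and $d$ is large.

**Lemma 5.** *Suppose a relaxed model has $\operatorname{tr}\tilde A\le K\sqrt d$. Then all but at most $2L/K$ classes $c$ satisfy*
$$G_c(f_c)\le\kappa\,r_c\,P^{1-j},\qquad\text{where $j$ is the level of $c$.}\tag{4}$$

We call the classes satisfying (4) *regular*.

*Proof.* For level 0, use Lemma 3 with $S=\{0\}$.

Call a block *flat* if the corresponding principal submatrix of $\tilde A$ has trace at most $K^2\sqrt d/n$. At most $n/K$ blocks are not flat. All blocks contain equally many classes, so these blocks contain at most $L/K$ classes. At most $2^{-t}L\le L/K$ further classes have codewords that are not interior.

Consider any other class, of level $j\ge1$. Use the definition of an interior point, with $M$ equal to $\sigma^2$ times the submatrix of $\tilde A$ on the $jt$ coordinates of its codeword. Scale the resulting set by $\sigma$ and embed it in those coordinates. By the choice of $q$, this gives a set $S$ for Lemma 3 with $|S|\ge\frac12P^{j-1/3}$. Since $n\ge d/(2Jt)$, we may take
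$$2\omega= q^2\sigma^2\frac{K^2\sqrt d}{n}\le2Jq^2K^2\eta^2\ln L=\frac{\theta-1}{4\theta J}\ln L\le\frac13\ln P.$$
The last step uses $\ln P/\ln L\to(\theta-1)/(\theta J)$. Lemma 3 now gives $G_c\le2\kappa r_cP^{2/3-j}$, which implies (4). ∎

### 6.5. Fitting one class under a given envelope

**Lemma 6.** *For every $A\succeq0$ and every class $c$ of level $j$, there is a $P^j$-term sum $h$ with*
$$G_c(e^{-x^TAx}h)\ge(1-o(1))\,\kappa^2.$$
*The $o(1)$ term is uniform in $A$ and $c$.*

*Proof.* For $a\in\{0,\dots,q-1\}$, define the $q$-term sum
$$\ell_a(y)=\prod_{b\in\{0,\dots,q-1\}\setminus\{a\}}\frac{e^y-e^b}{e^a-e^b}.$$
There is a constant $C=C(q)$ such that, for all $a,b\in\{0,\dots,q-1\}$ and all real $y$,
$$|\ell_a(b+y)-\mathbf 1[a=b]|\le e^{C|y|}-1.\tag{5}$$
Indeed, expanding in powers of $e^y$ bounds the left side by $C_0(e^{q|y|}-1)$ for some $C_0\ge1$, and we can take $C=C_0q$.

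Let $c$ have codeword $a$ and group number $k$. Let $w$ equal $L^{-2}(2k,-1)$ on the address coordinates and zero elsewhere. Then $\|w\|_1\le3/L$. For a class $c'$ in group $k'$,
$$w^T(\mu_{c'}-\mu_c)=-L(k'-k)^2.$$
Define the $P^j$-term sum
$$H(x)=e^{w^T(x-\mu_c)}\prod_i\ell_{a_i}(x_i/\sigma),$$
where $i$ ranges over the $jt$ coordinates of the codeword. For $j=0$ the product is empty.

Put $\beta=d^{-1/5}$, so that $CJt/\sigma+3/L\le\beta$. We claim that for every $\zeta\in\mathbb R^d$,
$$|H(\mu_c+\zeta)-1|\le e^{\beta\|\zeta\|_\infty}-1,\qquad |H(\mu_{c'}+\zeta)|\le L^{-2}e^{\|\zeta\|_\infty/2}\quad(c'\ne c).\tag{6}$$
The first bound follows from (5) and $|\prod_i(1+\delta_i)-1|\le\prod_i(1+|\delta_i|)-1$.

For the second, note that every non-address coordinate of every mean lies in $\sigma\{0,\dots,q-1\}$. So each factor $\ell_{a_i}$ has absolute value at most $e^Y$, where $Y=C\|\zeta\|_\infty/\sigma$. There are two cases.

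- If $c'$ is in another group, then $|H|\le e^{-L}e^{\beta\|\zeta\|_\infty}$, which suffices.
- If $c'$ is in the same group, the two codewords differ in at least $t/q^2$ coordinates. For large $d$ this exceeds $k_0=\lceil9\theta\rceil$. Each such coordinate contributes a factor at most $e^Y-1\le Ye^Y$. Hence $|H|\le Y^{k_0}e^{\beta\|\zeta\|_\infty}=O(d^{-k_0/4})\,e^{\|\zeta\|_\infty/2}$, and $d^{-k_0/4}=o(L^{-2})$.

This proves (6).

Now let $\varphi(x)=e^{-(x-\mu_c)^TA(x-\mu_c)}H(x)$, which has the required form. Any centered Gaussian vector $\zeta$ with covariance $\preceq I$ satisfies $\mathbb Ee^{\|\zeta\|_\infty}\le4d$. By Jensen's inequality,
$$\mathbb Ee^{2\beta\|\zeta\|_\infty}\le(4d)^{2\beta}=1+o(1).$$
Together with (6), this gives
$$U_c(\varphi)=\det(I+2A)^{-1/2}\;\mathbb EH\big(\mu_c+(I+2A)^{-1/2}g\big)\ge(1-o(1))\det(I+2A)^{-1/2}.$$
In the same way, (3) shows that class $c$ contributes at most $(1+o(1))\nu$ to $V(\varphi)$.

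For $c'\ne c$, write $v=\mu_{c'}-\mu_c$ and $u=v^T\tilde Av$. We have $\Sigma v=v-4\tilde Av$, and $\|4\tilde Av\|\le2\sqrt u$ because $\tilde A\preceq I/4$. By (3) and (6), class $c'$ contributes at most
$$\nu\,e^{-2u}\cdot L^{-4}e^{2\sqrt u}\cdot4d\le8d\,L^{-4}\nu.$$
Summing over classes gives $V(\varphi)\le(1+o(1))\nu$. By (2),
$$\frac{U_c(\varphi)^2}{V(\varphi)}\ge(1-o(1))\prod_i\frac{\sqrt{1+4\lambda_i}}{1+2\lambda_i}\ge(1-o(1))\kappa^2.$$
Rescaling $\varphi$ completes the proof. ∎

### 6.6. Proof of Theorem 2

We use two consequences of the choice of parameters:
$$2/K\le\alpha/5,\qquad N^{1-\varepsilon}\le q^JP^{J-20}\le P^{J-19}.$$

**Part a).** Take $W=I$, $b_c=\mu_c$ and $Z=I$. This model predicts the nearest mean, which is the Bayes rule. A union bound gives error at most $Le^{-\Delta^2/8}$. Each mean has at most $Jt+2$ nonzero coordinates, so the size is $O(L\log L)$.

**Part b).** Suppose $\|Z\|_0\le LN^{1-\varepsilon}$. Then $r_c\le L^2$ for all $c$. If $\operatorname{tr}\tilde A>K\sqrt d$, Lemma 4 bounds the total gain by $L/K\le\varepsilon L$.

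Otherwise, apply (4) to the regular classes of level $J$, and bound every other gain by 1. The total gain is at most
$$LP^{J-19}P^{1-J}+(J\alpha+o(1))L+2L/K\le\varepsilon L.$$
In both cases (1) gives $\mathcal R\ge1-\varepsilon$.

For the upper bound, apply Lemma 6 to every class with $A=0$, so that $\kappa=1$. The resulting relaxed model has cost at most $LP^J\le LN$ and risk $o(1)$. Lemma 2 then gives a ProtoNN model with risk at most $\varepsilon$.

**Part c).** Let $j$ be the integer with $P^j\le s/L<P^{j+1}$. Then $0\le j\le J-19$. Let $f$ be $(1/N)$-optimal, with envelope matrix $A$. By (1) and Lemma 2, no relaxed model of cost at most $s$ exceeds the total gain of $f$ by more than $L/N$.

*Step 1: the envelope is wide.* Let $L_{\le j}$ and $L_{<j}$ count the classes in the indicated levels. With $A=0$, fit every class of level at most $j$ using Lemma 6, and give the other classes zero scores. This costs at most $LP^j\le s$. Hence
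$$\sum_cG_c(f_c)\ge L_{\le j}-o(L)\ge L_{<j}+(\alpha-o(1))L.\tag{7}$$
This exceeds $L/K$, so Lemma 4 shows that the envelope of $f$ has $\operatorname{tr}\tilde A\le K\sqrt d$. Thus Lemma 5 applies to $f$.

The regular classes of level at least $j$ have total gain at most $\kappa sP^{1-j}\le\kappa LP^2$. Therefore
$$\sum_cG_c(f_c)\le L_{<j}+\alpha L/5+\kappa LP^2.$$
Comparing with (7) gives $\kappa P^2\ge\alpha/2$. In particular, $\kappa\ge P^{-3}$.

*Step 2: many classes of level $j+6$ can be improved.* That level has at least $\alpha L/2$ regular classes. At most $\alpha L/4$ classes have $r_c>4s/(\alpha L)$. By (4), at least $\alpha L/4$ classes of level $j+6$ therefore satisfy
$$G_c(f_c)\le\frac4\alpha\,\kappa P^{-4}\le\frac{\kappa^2}4.$$
By Lemma 6, the score of any such class can be replaced by one with the same envelope, $P^{j+6}$ terms, and gain at least $3\kappa^2/4$. Each replacement adds at least $\kappa^2/2$ to the total gain.

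*Step 3: the exchange.* Let $s'$ be the sum of $r_c$ over the regular classes of level $J$. Suppose that $s'\ge\varepsilon L/4$. Set all their scores to zero. By (4), this loses at most $s'P^{1-J}$ in total gain.

Use the freed budget for $k=\lfloor s'/P^{j+6}\rfloor$ of the replacements from Step 2. There are enough candidates, since $k\le L/P^5\le\alpha L/4$. Also $k\ge s'/(2P^{j+6})$, since $P^{j+6}\le N=o(L)$. The new relaxed model has cost at most $s$. Its total gain exceeds that of $f$ by at least
$$\frac{s'\kappa^2}{4P^{j+6}}-s'P^{1-J}\ \ge\ s'\Big(\frac{P^{7-J}}4-P^{1-J}\Big)\ \ge\ \frac{\varepsilon L}{4}\cdot\frac{P^6}N\ >\ \frac LN.$$
Here we used $\kappa\ge P^{-3}$, $j\le J-19$ and $P^J\le N$. This contradicts the near-optimality of $f$, so $s'<\varepsilon L/4$.

*Step 4: most classes are never predicted.* A class with a nonzero score has level below $J$, or is not regular, or contributes at least 1 to $s'$. The number of such classes is at most
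$$\big(J\alpha+\alpha/5+\varepsilon/4+o(1)\big)L\le3\varepsilon L/4.$$
Among the classes whose score is identically zero, only the one of smallest index can ever be predicted. So the accuracy of $f$ is at most $3\varepsilon/4+1/L\le\varepsilon$. ∎
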